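# A least squares decomposition for synthetic control with interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust regression on estimated factor loadings can recover direct and interference effects when an unknown part of a donor pool is contaminated. He, Li, Shi and Miao justify this with two limit theorems, one for a fixed and one for a diverging number of units. We give short proofs of both that use no earlier asymptotic theory of factor analysis. The starting point is an exact decomposition of the sample covariance matrix around infeasible least squares loadings. With many units, Weyl's inequality and one likelihood equation replace two thirteen-term expansions, and an algebraic bound on the fitted loadings replaces all maximal inequalities. Exponential tails and the restriction on $\log N$ become unnecessary. Read literally, the original statements fail in some cases; we list the amendments and explain why they are needed.

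## 1 Introduction

A synthetic control estimates what would have happened to a treated unit by combining the outcomes of untreated ones (Abadie et al., 2010). The estimate can be biased if the policy also reaches some of those units. Remedies have used a model for the spillovers (Cao and Dowd, 2019) or a list of the units at risk (Di Stefano and Mellace, 2024). He et al. (2026), hereafter HLSM, need neither. Adapting Wang et al. (2017), they fit a factor model before the intervention and treat affected units as outliers in a regression on the fitted loadings. Their main results are Theorem 1, for a fixed number $N$ of units, and Theorem 2, for diverging $N$.

Much of the work in the existing proofs concerns the fitted loadings. For fixed $N$, HLSM appeal to the limit theorem of Anderson and Rubin (1956). For large $N$, they start from the rate theory of Bai and Li (2016) and its thirteen-term expansions of each loading and each variance. They then bound the terms uniformly over units, using concentration inequalities from Fan et al. (2023). Shorter treatments exist for related questions. Bai and Ng (2020) simplify the theory of principal components. Barigozzi (2024) links quasi-likelihood loadings to principal components and to infeasible least squares, bypassing the fitted variances that are needed here. We know of no other proof of the two theorems.

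In this paper, we prove both theorems from the definitions of the estimators. Three observations shorten the large-$N$ argument. First, after an exact decomposition of the sample covariance, the profile likelihood separates over units up to a negligible error. Second, the effect estimates depend on the loadings only through their column space, which one likelihood equation locates without any preliminary rate. Third, the squared length of a fitted loading never exceeds the sample variance of its unit, so no maximum over units has to be controlled. For fixed $N$, a short projection argument replaces the cited limit theorem. Apart from textbook facts, the proofs quote only a covariance inequality and a central limit theorem for mixing variables.

Several ingredients are known. Ahn and Horenstein (2013) use a similar decomposition to bound eigenvalues, and the eigenvalue form of the profile likelihood is classical (Jöreskog, 1967). The formula for a communality in terms of covariances underlies Anderson and Rubin (1956) and Ihara and Kano (1986). Projection on a tangent space is standard for covariance structures (Shapiro, 1986). The counting argument for trimmed regression is the exact fit property (Rousseeuw and Leroy, 1987), used as in HLSM. Localization by convexity follows Hjort and Pollard (1993) and also appears in HLSM.

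Neither theorem can be proved word for word as printed. In particular, the consistency claim in Theorem 2 is false for a post-intervention period of fixed length, unless a cross-sectional law of large numbers is added. Every difference from the original statements is recorded after the relevant theorem. Section 2 sets out the model, Sections 3 and 4 state the results, and Section 5 concludes. The Supplementary Material contains the proofs and counterexamples.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. A set subscript selects rows, and $\operatorname{av}a_i=N^{-1}\sum_i a_i$. Constants $C$ and $c>0$ may change between occurrences.

## 2 Factor model for synthetic control with interference

Units $1,\dots,N$ are observed at times $1,\dots,T$, and the intervention starts after $T_0$. Put $n=T_0$, $m=T-T_0$ and $T_*=\min(n,m)$. A bar denotes an average over $t>n$, or over $t\le n$ if it carries the subscript "pre". Assumptions are numbered as in HLSM.

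**Assumption 1.** The observed $Y_{it}$ equals $Y_{it}(0)$ for $t\le n$ and $Y_{it}(1)$ for $t>n$.

**Assumption 2.** In vector form, $Y_t(0)=\Lambda f_t+\varepsilon_t$ and $Y_t(1)=Y_t(0)+\beta_t$, with $E\varepsilon_t=0$. The $N\times r$ matrix $\Lambda$, with rows $\lambda_i^\top$, and the vectors $f_t,\beta_t$ are nonrandom. The number $r$ is fixed and known.

The estimand is $\bar\beta$. Write $g_t=f_t-\bar f_{\rm pre}$ and $M_f=n^{-1}\sum_{t\le n}g_tg_t^\top$. Both settings assume $M_f=I_r$, and we allow the factors to change with the sample size. One condition on the errors serves both settings.

**Condition 1.** For some $q>4$, $E|v^\top\varepsilon_t|^q\le C$ for all $t$ and all unit vectors $v$. The strong mixing coefficients of $\{\varepsilon_t\}$ are bounded by a fixed sequence $\alpha(k)$ with $\alpha(0)=1/2$ and $\sum_k\alpha(k)^{1-4/q}<\infty$.

Let $S=n^{-1}\sum_{t\le n}(Y_t-\bar Y_{\rm pre})(Y_t-\bar Y_{\rm pre})^\top$. Factor analysis returns a minimizer $(\hat\Lambda,\hat\Sigma)$ of
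$$
\ell(L,\Psi)=\log\det(LL^\top+\Psi)+\operatorname{tr}\{(LL^\top+\Psi)^{-1}S\}\tag{1}
$$
over $N\times r$ matrices $L$ and nonnegative diagonal matrices $\Psi$. Rotating $\hat\Lambda$ changes neither the selected controls nor the effect estimates below. With $A=\hat\Lambda\hat\Lambda^\top$, we multiply $\hat\Lambda$ by the orthogonal matrix $\hat\Lambda^\top\Lambda(\Lambda^\top A\Lambda)^{-1/2}$ whenever it is defined. Then
$$
\hat\Lambda=A\Lambda(\Lambda^\top A\Lambda)^{-1/2},\tag{2}
$$
and the right side equals $\Lambda$ when $A=\Lambda\Lambda^\top$.

If the factors were observed, least squares with an intercept would give the loadings $B=\Lambda+U$ and the residual covariance $W$, where
$$
U=\frac1n\sum_{t\le n}\varepsilon_tg_t^\top,\qquad W=\frac1n\sum_{t\le n}\varepsilon_t\varepsilon_t^\top-\bar\varepsilon_{\rm pre}\bar\varepsilon_{\rm pre}^\top-UU^\top .
$$
Put $w=\bar\varepsilon-U\bar f$. Direct expansion gives the exact identities
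$$
S=BB^\top+W,\qquad \bar Y=B\bar f+\bar\beta+w.\tag{3}
$$
When $T_0/T\to\kappa\in[0,1]$, we write $\pi_0=\lim T_*/n=\min\{1,(1-\kappa)/\kappa\}$ and $\pi_1=\lim T_*/m=\min\{1,\kappa/(1-\kappa)\}$.

## 3 Theory for the fixed-$N$ setting

### 3.1 Identification

Here $\Lambda$, the error process and the set $\mathcal C=\{i:\bar\beta_i=0\}$ of valid controls do not change with the sample size.

**Assumption 3.** (i) $\bar f_{\rm pre}\to\alpha_0$ and $\bar f\to\alpha_1$. (ii) $M_f=I_r$, and $\Sigma=\operatorname{Var}(\varepsilon_t)$ is diagonal and positive definite.

**Assumption 4.** $|\mathcal C|\ge\lfloor N/2\rfloor+r$.

Thus any $\lfloor N/2\rfloor+1$ units include at least $r$ valid controls, which is enough to determine a regression coefficient.

### 3.2 Estimation and inference

Let $D=\bar Y-\bar Y_{\rm pre}$ and $s^2=\sum_{t\le n}\|Y_t-\bar Y_{\rm pre}\|^2+\sum_{t>n}\|Y_t-\bar Y\|^2$. The HLSM estimator has four steps.

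- Step 1. Compute $\hat\Lambda$ from (1).
- Step 2. Let $\tilde\alpha$ minimize over $a$ the sum of the $\lfloor N/2\rfloor+1$ smallest values of $(D_i-\hat\lambda_i^\top a)^2$.
- Step 3. Set $\hat{\mathcal C}=\{i:|D_i-\hat\lambda_i^\top\tilde\alpha|\le\gamma\}$, where $\gamma^2=2s^2\log(NT_*)/(Nnm)$.
- Step 4. Regress $\bar Y_{\hat{\mathcal C}}$ on $\hat\Lambda_{\hat{\mathcal C}}$ by least squares to get $\hat\alpha_1$, and set $\hat\beta=\bar Y-\hat\Lambda\hat\alpha_1$.

**Condition 2.** (i) The errors are strictly stationary. (ii) Any $r$ rows of $\Lambda$ are linearly independent, and $N\ge2r+1$. (iii) $\liminf\min_{i\notin\mathcal C}|\bar\beta_i|/\gamma_0>1$, where $\gamma_0^2=E\gamma^2$.

Define the matrices $M$ and $Z$ by
$$
Mv=v-\Lambda(\Lambda_{\mathcal C}^\top\Lambda_{\mathcal C})^{-1}\Lambda_{\mathcal C}^\top v_{\mathcal C},\qquad Z=\Lambda U^\top+U\Lambda^\top+\frac1n\sum_{t\le n}(\varepsilon_t\varepsilon_t^\top-\Sigma).
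$$

**Theorem 1.** *Let Assumptions 1–4 and Conditions 1–2 hold, and let $T_*\to\infty$. Then $P(\hat{\mathcal C}=\mathcal C)\to1$ and, for a linear map $\mathcal L$ depending only on $(\Lambda,\Sigma)$,*
$$
T_*^{1/2}(\hat\beta-\bar\beta)=\xi+o_p(1),\qquad \xi=T_*^{1/2}M\{\bar\varepsilon-\mathcal L(Z)\alpha_1\}.\tag{4}
$$
*Suppose also that $\max_{t\le n}\|g_t\|=o(n^{1/2})$. Then $T_*^{1/2}(\hat\beta-\bar\beta)\to_d\mathcal N(0,\Omega)$ if and only if $\operatorname{Var}(\xi)\to\Omega$. In particular, if $T_0/T\to\kappa$ and $n^{-1}\sum_{t\le n-k}g_tg_{t+k}^\top$ converges for each $k$, the limit holds with*
$$
\Omega(\kappa)=\pi_0\lim n\operatorname{Var}\{M\mathcal L(Z)\alpha_1\}+\pi_1\lim m\operatorname{Var}(M\bar\varepsilon).
$$

This is Theorem 1 of HLSM, without their Assumption 3(iii) and Condition C.1(i), and with five amendments.

1. *Mixing exponent.* Their Condition C.3 has $1-2/q$ in place of $1-4/q$, although their proof applies a central limit theorem to products with only $q/2$ moments. With the printed exponent the theorem is false, by Example S.2(b).
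2. *Dominant factors.* Their Condition C.2 is meant to exclude these but does not, by Example S.2(a). The bound on $\max_t\|g_t\|$ replaces it. The bound is automatic if the factors form a single sequence, since Assumption 3 then makes $n^{-1}\sum_{t\le n}\|f_t\|^2$ converge.
3. *Separation.* Their proof treats nonzero effects as constants and uses Condition C.4 to make the threshold vanish. Condition 2(iii) asks for less. If its lower limit is below one, selection is inconsistent by (S.1).
4. *Number of units.* Assumption 4 already gives $N\ge2r+1$ if any effect is nonzero. Otherwise it allows $N=2$, $r=1$, where (1) does not determine the direction of $\hat\Lambda$.
5. *Limiting covariance.* HLSM take its existence for granted, and the theorem shows that this is necessary. It is never nonsingular, because $M$ has rank $N-r$. It has that maximal rank if $\kappa>0$ and the long-run covariance of the errors is nonsingular.

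## 4 Theory for the large-$N$ setting

### 4.1 Identification

**Assumption 5.** (i) For all $t$, $|E\varepsilon_{it}\varepsilon_{jt}|\le\tau_{ij}$ with $\sum_j\tau_{ij}\le C$, and $E\varepsilon_{it}^2=\sigma_i^2\in[C^{-2},C^2]$. (ii) $\|f_t\|\le C$ and $M_f=I_r$. (iii) $\|\lambda_i\|\le C$, and $N^{-1}\Lambda^\top\Sigma^{-1}\Lambda$ has a positive definite limit $Q$, where $\Sigma=\operatorname{diag}(\sigma_i^2)$.

**Assumption 6.** For some set $\mathcal S$ of units, $|\mathcal S|+\sum_{i\notin\mathcal S}|\bar\beta_i|$ is (a) $o(N)$, or (b) $o(NT_*^{-1/2})$.

Sparsity enters the proof only through $b=\operatorname{av}\min(|\bar\beta_i|,1)$. This is $o(1)$ under (a) and $o(T_*^{-1/2})$ under (b).

### 4.2 Estimation

- Step 1. Minimize (1), keeping the diagonal entries of $\Psi$ in an interval $[C^{-2},C^2]$ that contains every $\sigma_i^2$. This restriction is Condition D.2 of HLSM.
- Step 2. Let $\hat f$ minimize $\sum_i\rho\{(\bar Y_i-\hat\lambda_i^\top f)/\hat\sigma_i\}$.
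- Step 3. Set $\hat\beta=\bar Y-\hat\Lambda\hat f$.

**Assumption 7.** The loss $\rho$ is convex and nonnegative with $\rho(0)=0$. The functions $\varphi=\rho'$, $\varphi'$ and $\varphi''$ are bounded.

Write $x_i=\lambda_i/\sigma_i$. The next condition is D.6 of HLSM.

**Condition 3.** $E\varphi(\bar\varepsilon_i/\sigma_i)=0$ for each $i$, and $\operatorname{av}x_ix_i^\top E\varphi'(\bar\varepsilon_i/\sigma_i)$ has a positive definite limit $\tilde Q$.

Its sample version is
$$
\operatorname{av}x_i\varphi(\bar\varepsilon_i/\sigma_i)\to_p0,\qquad \operatorname{av}x_ix_i^\top\varphi'(\bar\varepsilon_i/\sigma_i)\to_p\tilde Q.\tag{5}
$$

**Theorem 2.** *Let Assumptions 1, 2, 5 and 7 and Conditions 1 and 3 hold, and let $N,n\to\infty$ with $n^{1/2}/N\to0$. Fix a unit $i$.*

*(i) Suppose Assumption 6(a) holds, and either $m\to\infty$ or (5) holds. Then $\hat f-\bar f=o_p(1)$ and $\hat\beta_i-\bar\beta_i=\bar\varepsilon_i+o_p(1)$. If $m\to\infty$, then $\hat\beta_i-\bar\beta_i=o_p(1)$.*

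*(ii) Suppose Assumption 6(b) holds and $m\to\infty$. Then $\hat\beta_i-\bar\beta_i=w_i+o_p(T_*^{-1/2})$. Moreover, $T_*^{1/2}(\hat\beta_i-\bar\beta_i)\to_d\mathcal N(0,\omega_i^2)$ if and only if $T_*\operatorname{Var}(w_i)\to\omega_i^2$. In particular, if $T_0/T\to\kappa$ and $\bar f\to\alpha_1$, then $\hat f\to_p\alpha_1$, and the normal limit holds with*
$$
\omega_i^2(\kappa)=\pi_0\lim\frac1n\operatorname{Var}\Big(\sum_{t\le n}\alpha_1^\top g_t\,\varepsilon_{it}\Big)+\pi_1\lim m\operatorname{Var}(\bar\varepsilon_i)
$$
*whenever these limits exist.*

Condition 1, with $q=8$, follows from Conditions D.5(i)–(ii) of HLSM. Hence for $m\to\infty$ our hypotheses are weaker than theirs. We do not use their Conditions D.1, D.3, D.4 and D.5(iii)–(v), or the restriction $(\log N)^2/T_0\to0$. There are two amendments.

1. *Short post-intervention periods.* HLSM derive the first limit in (5) by bounding covariances of Lipschitz functions by covariances of their arguments. That bound is valid for independent or jointly Gaussian pairs, and their argument then gives both limits in (5). It is false in general. Example S.1 meets all their hypotheses, yet $\hat f$ is inconsistent. The proof below shows that the first limit in (5) is necessary for consistency.
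2. *Limiting variance.* HLSM also define $\omega_i^2(\kappa)$ through limits presumed to exist, but with uncentered factors. It is positive if both limits are. Positivity cannot be deduced from their hypotheses, as the case $\kappa=0$, $\alpha_1=0$ shows.

## 5 Discussion

In both settings, robust regression needs little information about the fitted factor model. For fixed $N$, it is enough that the loadings are differentiable at the population covariance. For large $N$, mean square bounds and one row of a likelihood equation suffice. The conformal tests of HLSM are justified through consistency with a single post-intervention observation, so that justification also needs (5). We have not studied the validity of their block bootstrap.

# Supplementary Material

## A A lemma for mixing sums and its proof

**Lemma S.1.** *Assume Condition 1 and put $p=q/2$. For $t\le T$, let $\zeta_t$ be a centered real function of $\varepsilon_t$ with $(E|\zeta_t|^p)^{1/p}\le c_t$.*

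*(a) $\operatorname{Var}(\sum_t\zeta_t)\le C\sum_tc_t^2$.*

*(b) Suppose $\sum_tc_t^2=O(1)$ and $\max_tc_t\to0$. Then $\operatorname{Cov}(\sum_{t\le n}\zeta_t,\sum_{t>n}\zeta_t)\to0$. Also, $\sum_t\zeta_t\to_d\mathcal N(0,v)$ if and only if its variance tends to $v$.*

*Proof.* The inequality of Davydov (1968) states that $|\operatorname{Cov}(\zeta_t,\zeta_{t+k})|\le12\alpha(k)^{1-2/p}c_tc_{t+k}$. The absolute covariances at lag $k$ therefore sum to at most $12\alpha(k)^{1-2/p}\sum_tc_t^2$, which proves (a). At most $k$ pairs at lag $k$ straddle the intervention, so dominated convergence gives the first claim in (b).

The variances are bounded. By passing to subsequences, it suffices to prove normality when they converge to some $v$. The case $v=0$ is immediate; otherwise rescale to unit variance. Let
$$
\theta_t(u)=\inf\{y:P(|\zeta_t|>y)\le u\},\qquad a(u)=\sum_{k\ge0}1\{u<2\alpha(k)\}.
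$$
By Corollary 1 of Rio (1997), unit-variance row sums of a centered array are asymptotically standard normal if the partial sums have uniformly bounded variances and
$$
\sum_t\int_0^1a\,\theta_t^2\min(a\theta_t,1)\,du\to0 .
$$
Part (a) gives the first requirement. For the second, $a\in L^{p/(p-2)}$ by Minkowski's inequality. By Hölder's inequality, the integral over $(0,\epsilon)$ is at most $c_t^2\|a1_{(0,\epsilon)}\|_{L^{p/(p-2)}}$. Since $\theta_t(u)\le c_tu^{-1/p}$, the rest is at most $a(\epsilon)^2\epsilon^{-3/p}c_t^3$. Sum over $t$, pass to the limit, and let $\epsilon\downarrow0$. ∎

## B Fixed-$N$ setting: Proof of theoretical results

### A lemma for fixed-$N$ factor analysis

**Lemma S.2.** *Assume Condition 2(ii), and let $G=\Lambda\Lambda^\top+\Sigma$. There is a linear map $\mathcal L$ such that $\hat\Lambda-\Lambda=\mathcal L(S-G)+O(\eta^2)$ as $\eta=\|S-G\|\to0$.*

*Proof.* Put $\hat G=\hat\Lambda\hat\Lambda^\top+\hat\Sigma$. At a covariance matrix $G'$, the criterion (1) equals $\log\det S+N+\sum_k(\mu_k-1-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $G'^{-1}S$. The last sum is $O(\eta^2)$ at $G$, hence also at $\hat G$. There $\mu_k=1+O(\eta)$, so $\hat G=G+O(\eta)$.

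For each $i$, choose disjoint sets $I,J$ of $r$ units, neither containing $i$. The block $G_{IJ}=\Lambda_I\Lambda_J^\top$ is invertible. For small $\eta$, so is $\hat G_{IJ}=\hat\Lambda_I\hat\Lambda_J^\top$, and
$$
\|\hat\lambda_i\|^2=\hat G_{iJ}\hat G_{IJ}^{-1}\hat G_{Ii}.
$$
This expresses the diagonal of $A$ through $\hat G$; the other entries of $A$ and $\hat G$ agree. By (2), $\hat\Lambda=h(\hat G)$ for a function $h$ that is smooth near $G$, with $h(G)=\Lambda$. Hence $\hat\Lambda-\Lambda$ and $\hat\Sigma-\Sigma$ are $O(\eta)$, and the minimizer is interior.

Equip the symmetric matrices with the inner product $\operatorname{tr}(G^{-1}XG^{-1}X')$. Let $\Pi$ be the orthogonal projection on
$$
\mathcal T=\{\Lambda V^\top+V\Lambda^\top+\Delta:\ V\in\mathbb R^{N\times r},\ \Delta\text{ diagonal}\}.
$$
The matrix $\hat G-G$ differs from an element of $\mathcal T$ by $(\hat\Lambda-\Lambda)(\hat\Lambda-\Lambda)^\top=O(\eta^2)$. The likelihood equations are
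$$
\operatorname{tr}\{\hat G^{-1}(S-\hat G)\hat G^{-1}(\hat\Lambda V^\top+V\hat\Lambda^\top+\Delta)\}=0\quad\text{for all }V,\Delta .
$$
Replacing $\hat G^{-1}$ and $\hat\Lambda$ by $G^{-1}$ and $\Lambda$ shows that $\Pi(S-\hat G)=O(\eta^2)$. Therefore $\hat G-G=\Pi(S-G)+O(\eta^2)$, and we may take $\mathcal L=h'(G)\Pi$. ∎

### Proof of Theorem 1

*Loadings.* Since $\sum_{t\le n}\|g_t\|^2=nr$, Lemma S.1(a) shows that $Z$ and $\bar\varepsilon_{\rm pre}$ are $O_p(n^{-1/2})$, and that $\bar\varepsilon=O_p(m^{-1/2})$. By (3), $S-G=Z-\bar\varepsilon_{\rm pre}\bar\varepsilon_{\rm pre}^\top$. Lemma S.2 gives $\hat\Lambda-\Lambda=\mathcal L(Z)+O_p(n^{-1})$.

*Trimmed regression.* With $\tilde f=\bar f-\bar f_{\rm pre}$,
$$
D=\hat\Lambda\tilde f+\bar\beta+e,\qquad e=\bar\varepsilon-\bar\varepsilon_{\rm pre}-(\hat\Lambda-\Lambda)\tilde f=O_p(T_*^{-1/2}).
$$
By Assumption 4, the trimmed sum at $\tilde f$, and hence at $\tilde\alpha$, is at most $\|e\|^2$. The units retained at $\tilde\alpha$ include a set $J$ of $r$ valid controls, so $\|\hat\Lambda_J(\tilde\alpha-\tilde f)\|\le2\|e\|$. There are finitely many such sets, and each has $\hat\Lambda_J^{-1}=O_p(1)$. Thus $D-\hat\Lambda\tilde\alpha=\bar\beta+O_p(T_*^{-1/2})$.

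*Selection.* Let $d_t$ be $E(Y_t-\bar Y_{\rm pre})$ for $t\le n$ and $E(Y_t-\bar Y)$ for $t>n$. Then
$$
s^2=\sum_t(\|d_t\|^2+2d_t^\top\varepsilon_t+\|\varepsilon_t\|^2)-n\|\bar\varepsilon_{\rm pre}\|^2-m\|\bar\varepsilon\|^2 .
$$
With $\nu=\sum_t\|d_t\|^2+T\operatorname{tr}\Sigma$, Lemma S.1(a) gives $E|s^2-\nu|\le C\nu^{1/2}$. Hence $\gamma/\gamma_0\to_p1$ and $T_*\gamma_0^2\ge c\log T_*$ for large $T_*$. It follows that
$$
|D_i-\hat\lambda_i^\top\tilde\alpha|/\gamma=\{1+o_p(1)\}|\bar\beta_i|/\gamma_0+o_p(1).\tag{S.1}
$$
Condition 2(iii) now yields $P(\hat{\mathcal C}=\mathcal C)\to1$.

*Normality.* Define $\hat M$ as $M$ with $\hat\Lambda$ in place of $\Lambda$. Then $\hat M\hat\Lambda=0$, $\hat M\bar\beta=\bar\beta$ and $\hat M\to_pM$. On the event $\hat{\mathcal C}=\mathcal C$ we have $\hat\beta=\hat M\bar Y$, so
$$
\hat\beta-\bar\beta=\hat M\{\bar\varepsilon-(\hat\Lambda-\Lambda)\bar f\}.
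$$
This proves (4). Lemma S.1(b) applies to each linear combination of $\xi$, with $c_t=CT_*^{1/2}(1+\|g_t\|)/n$ for $t\le n$ and $c_t=CT_*^{1/2}/m$ for $t>n$. The Cramér–Wold device gives the stated equivalence.

Finally, expand $n\operatorname{Var}(\operatorname{vec}Z)$ and $m\operatorname{Var}(\bar\varepsilon)$ by lags. Each lag converges by stationarity, $\sum_{t\le n}g_t=0$ and convergence of the factor autocovariances. Lag $k$ is bounded by $C\alpha(k)^{1-2/p}$, so both limits exist. The two periods are asymptotically uncorrelated by Lemma S.1(b), which gives $\Omega(\kappa)$. ∎

## C Large-$N$ setting: Proof of theoretical results

### A lemma for large-$N$ factor analysis

Let $\Gamma=n^{-1}\sum_{t\le n}E\varepsilon_t\varepsilon_t^\top$. Assumption 5 gives $\Gamma_{ii}=\sigma_i^2$, $\sum_j|\Gamma_{ij}|\le C$, $\|\Gamma\|_{\rm op}\le C$ and $ES_{ii}\le C$. For nonrandom matrices $P,P'$ with $N$ rows,
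$$
E\|P^\top U\|^2\le\frac{C\|P\|^2}{n},\quad E\|P^\top w\|^2\le\frac{C\|P\|^2}{T_*},\quad E\|P^\top(W-\Gamma)P'\|\le\frac{C\|P\|\|P'\|}{n^{1/2}}.\tag{S.2}
$$
To see this, apply Lemma S.1(a) to each entry of $P^\top U$, $P^\top\bar\varepsilon$, $P^\top\bar\varepsilon_{\rm pre}$ and $P^\top(n^{-1}\sum_{t\le n}\varepsilon_t\varepsilon_t^\top-\Gamma)P'$. The other two terms of $W$ contribute at most $C\|P\|\|P'\|/n$ by the Cauchy–Schwarz inequality.

**Lemma S.3.** *Let Assumptions 1, 2 and 5 and Condition 1 hold, and let $N,n\to\infty$ with $n^{1/2}/N\to0$.*

*(a) $\|\hat\Sigma-\Sigma\|+\|\hat\Lambda-\Lambda\|=o_p(N^{1/2})$. With probability tending to one, $\|\hat\lambda_i\|^2\le S_{ii}$ for all $i$.*

*(b) $\hat\Lambda H=B+R$, where $H=I_r+o_p(1)$, $\|R\|=o_p\{(N/n)^{1/2}\}$, and each fixed row $R_i^\top$ is $o_p(n^{-1/2})$.*

*Proof.* (a) By (S.2),
$$
\|U\|=o_p(N^{1/2}),\qquad\|W\|_{\rm op}=o_p(N),\qquad\sum_i|W_{ii}-\sigma_i^2|=o_p(N).
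$$
The following estimates are uniform over admissible $\Psi=\operatorname{diag}(\psi_i)$. Let $\Psi^{-1/2}S\Psi^{-1/2}$ have eigenvalues $d_1\ge\dots\ge d_N\ge0$ and orthonormal eigenvectors $v_k$. By (3) and Weyl's inequality, $d_1,\dots,d_r$ are within $o_p(N)$ of the eigenvalues of $B^\top\Psi^{-1}B$, which have exact order $N$, and $d_{r+1}=o_p(N)$. Taking traces gives $\sum_{k>r}d_k=\operatorname{tr}(\Psi^{-1}W)+o_p(N)$. We work on the event that $d_r>\max(1,d_{r+1})$ for all $\Psi$, whose probability tends to one.

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $I_N+\Psi^{-1/2}LL^\top\Psi^{-1/2}$, so that $\mu_k=1$ for $k>r$. Von Neumann's trace inequality gives
$$
\ell(L,\Psi)\ge\log\det\Psi+\sum_k(\log\mu_k+d_k/\mu_k),
$$
with equality exactly when the two matrices share an ordered eigenbasis. The $k$th summand is smallest at $\mu_k=d_k$. The minimizers over $L$ are therefore characterized by
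$$
\Psi^{-1/2}(S-LL^\top)\Psi^{-1/2}=\sum_{k\le r}v_kv_k^\top+\sum_{k>r}d_kv_kv_k^\top,\tag{S.3}
$$
and
$$
\min_L\ell=\log\det\Psi+\sum_{k\le r}(1+\log d_k)+\sum_{k>r}d_k=\sum_i\Big(\log\psi_i+\frac{\sigma_i^2}{\psi_i}\Big)+o_p(N).
$$
The $i$th term of the last sum exceeds its value at $\psi_i=\sigma_i^2$ by at least $c(\psi_i-\sigma_i^2)^2$. Comparing $\hat\Sigma$ with $\Sigma$ gives $\|\hat\Sigma-\Sigma\|^2=o_p(N)$.

By (S.3), $S-A$ is positive semidefinite with spectral norm $o_p(N)$. Its diagonal gives $\|\hat\lambda_i\|^2\le S_{ii}$. Together with (3), the norm bound gives $\|A-\Lambda\Lambda^\top\|_{\rm op}=o_p(N)$. The eigenvalues of $\Lambda^\top\Lambda/N$ stay in a compact subset of $(0,\infty)$, so (2) gives $\|\hat\Lambda-\Lambda\|=o_p(N^{1/2})$.

(b) Put $\hat K=\hat\Sigma^{-1}\hat\Lambda/N$ and $K=\Sigma^{-1}\Lambda/N$. Then $\|K\|=O(N^{-1/2})$. By (a) and the boundedness of the $\lambda_i$, $\|\hat K-K\|=o_p(N^{-1/2})$.

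At $\Psi=\hat\Sigma$, the columns of $\hat\Sigma^{-1/2}\hat\Lambda$ lie in the span of $v_1,\dots,v_r$. Hence (S.3) gives the likelihood equation $(S-A)\hat K=\hat\Lambda/N$, which by (3) reads
$$
\hat\Lambda(\hat\Lambda^\top\hat K+I_r/N)=B(B^\top\hat K)+W\hat K .
$$
Both matrices in parentheses converge in probability to $Q$. Multiplying on the right by $(B^\top\hat K)^{-1}$ gives $\hat\Lambda H=B+R$, with $H\to_pI_r$ and $R=W\hat K(B^\top\hat K)^{-1}$. Now write
$$
W\hat K=\Gamma\hat K+(W-\Gamma)K+(W-\Gamma)(\hat K-K).
$$
By (S.2), the three terms have norms $O_p(N^{-1/2})$, $O_p(n^{-1/2})$ and $o_p\{(N/n)^{1/2}\}$. Row $i$ of the first has norm at most $CN^{-1}\sum_j|\Gamma_{ij}|S_{jj}^{1/2}=O_p(N^{-1})$. Taking $P$ in (S.2) to be the $i$th coordinate vector, row $i$ of the second is $O_p\{(Nn)^{-1/2}\}$ and that of the third is $o_p(n^{-1/2})$. Since $N^{-1}=o(n^{-1/2})$, the claims follow. ∎

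### Proof of Theorem 2

Put $\hat x_i=\hat\lambda_i/\hat\sigma_i$. By (3) and Lemma S.3(b), $\hat\delta=\hat f-H\bar f$ minimizes the convex function
$$
F(\delta)=\operatorname{av}\rho(z_i-\hat x_i^\top\delta),\qquad z_i=(\bar\beta_i+w_i-R_i^\top\bar f)/\hat\sigma_i .
$$
Lemma S.3 and (S.2) give
$$
\operatorname{av}\{\|\hat x_i-x_i\|^2+(\hat\sigma_i-\sigma_i)^2+(w_i-\bar\varepsilon_i)^2+n\|R_i\|^2\}=o_p(1),\qquad\operatorname{av}w_i^2=O_p(T_*^{-1}).\tag{S.4}
$$

*Gradient.* The function $\varphi$ is bounded and Lipschitz, and $\varphi(0)=0$. Passing through $\hat x_i\varphi(w_i/\hat\sigma_i)$ and $x_i\varphi(w_i/\hat\sigma_i)$, we obtain
$$
\|\hat x_i\varphi(z_i)-x_i\varphi(w_i/\sigma_i)\|\le C\|\hat x_i\|\{\min(|\bar\beta_i|,1)+\|R_i\|\}+C|w_i|\{\|\hat x_i-x_i\|+|\hat\sigma_i-\sigma_i|\}.
$$
Because $\|\hat x_i\|\le CS_{ii}^{1/2}$ and $ES_{ii}\le C$, the term involving $\bar\beta_i$ averages to $O_p(b)$. The other terms average to $o_p(T_*^{-1/2})$ by (S.4) and the Cauchy–Schwarz inequality. Thus
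$$
-\nabla F(0)=\operatorname{av}x_i\varphi(w_i/\sigma_i)+O_p(b)+o_p(T_*^{-1/2}).\tag{S.5}
$$

*Curvature.* We have $\nabla^2F(\delta)=\operatorname{av}\hat x_i\hat x_i^\top\varphi'(z_i-\hat x_i^\top\delta)$. Replacing $\hat x_i\hat x_i^\top$ by the bounded matrices $x_ix_i^\top$ costs $o_p(1)$. Since $\varphi'$ is bounded and Lipschitz, (S.4) and $b\to0$ then give, uniformly for $\|\delta\|\le1$,
$$
\|\nabla^2F(\delta)-\operatorname{av}x_ix_i^\top\varphi'(\bar\varepsilon_i/\sigma_i)\|\le C\|\delta\|+o_p(1).
$$
If $m\to\infty$, then $\operatorname{av}E|\bar\varepsilon_i|\to0$ by Lemma S.1(a), so $\tilde Q=\varphi'(0)Q$ and (5) holds. Hence (5) is available in every case. There are thus constants $c,\epsilon>0$ such that, with probability tending to one, $\nabla^2F\succeq cI_r$ on the ball $\|\delta\|\le\epsilon$. By convexity, the slope of $F$ at distance $u$ along any ray from zero is then at least $c\min(u,\epsilon)-\|\nabla F(0)\|$.

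*Part (i).* By (5), (S.4) and (S.5), $\nabla F(0)=o_p(1)$. So with probability tending to one a minimizer exists, and every minimizer satisfies $\|\hat\delta\|\le\|\nabla F(0)\|/c$. As $H\to_pI_r$, this gives $\hat f-\bar f=o_p(1)$. Also $\hat\lambda_i=O_p(1)$ by Lemma S.3(a), so
$$
\hat\beta_i-\bar\beta_i=w_i-R_i^\top\bar f-\hat\lambda_i^\top\hat\delta=w_i+o_p(n^{-1/2})+O_p(\|\nabla F(0)\|).\tag{S.6}
$$
Since $w_i=\bar\varepsilon_i+O_p(n^{-1/2})$ and $\bar\varepsilon_i=O_p(m^{-1/2})$, part (i) follows.

*Part (ii).* We have $|\varphi(y)-\varphi'(0)y|\le Cy^2$. By (S.2),
$$
\operatorname{av}x_i\varphi(w_i/\sigma_i)=\varphi'(0)K^\top w+O(\operatorname{av}w_i^2)=O_p\{(NT_*)^{-1/2}+T_*^{-1}\}.
$$
Hence $\nabla F(0)=o_p(T_*^{-1/2})$ by (S.5), and (S.6) gives $\hat\beta_i-\bar\beta_i=w_i+o_p(T_*^{-1/2})$. Apply Lemma S.1(b) to $T_*^{1/2}w_i$, with $c_t=CT_*^{1/2}/n$ for $t\le n$ and $c_t=CT_*^{1/2}/m$ for $t>n$. This gives the stated equivalence and shows that the two periods are asymptotically uncorrelated. By (S.2), replacing $\bar f$ by its limit $\alpha_1$ changes $T_*^{1/2}w_i$ by $o(1)$ in mean square. The formula for $\omega_i^2(\kappa)$ follows. ∎

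The first limit in (5) is necessary. The derivation of (S.5) did not use (5), and $\sup_\delta\|\nabla^2F(\delta)\|=O_p(1)$. If $\hat f-\bar f=o_p(1)$, then $\nabla F(0)=\nabla F(0)-\nabla F(\hat\delta)=o_p(1)$. By (S.4) and (S.5), this is that limit.

## D Counterexamples to the printed statements

These examples are not used in the proofs. In both, $r=1$, every $\lambda_i=1$, and $n$ is even. A sign is a uniform variable on $\{-1,1\}$.

**Example S.1.** Take $N=n$, $m=1$, $f_t=(-1)^t$, $\beta_t=0$ and $\rho=\log\cosh$. Let $\varepsilon_{it}=s_t\eta_{it}$, where the $s_t$ are signs, $\eta_{it}$ equals $2$ with probability $1/5$ and $-1/2$ otherwise, and all these variables are independent.

The errors are bounded and independent over time. Given the signs, they are mutually independent with mean zero and variance one. These facts give Assumption 5 and Conditions D.1 and D.3–D.5 of HLSM. Each error is symmetric, so D.6 holds too. However,
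$$
\operatorname{av}\varphi(\varepsilon_{iT})=s_T\{\tanh2-4\tanh(1/2)\}/5+o_p(1),
$$
which does not tend to zero. By the necessity just shown, $\hat f$ is inconsistent.

**Example S.2.** Take $N=3$ and $m=n$, with $f_t=1$ and $\beta_t=(1,0,0)^\top$ for $t>n$. Let $f_1=-f_2=(n/2)^{1/2}$ and $f_t=0$ for $2<t\le n$. These factors satisfy Condition C.2 of HLSM. For $S$ near $G$ the factor model fits exactly, so $\hat\lambda_2/\hat\lambda_3=S_{12}/S_{13}$. If $S\to_pG$, then on the event $\hat{\mathcal C}=\{2,3\}$,
$$
\hat\beta_2=\{1/2+o_p(1)\}\big[\bar\varepsilon_2-\bar\varepsilon_3+\{1+o_p(1)\}(S_{13}-S_{12})\big].
$$
In each case below, consistent selection and asymptotic normality cannot both hold.

(a) Let the errors be independent signs. After multiplication by $n^{1/2}$, the square bracket converges in law to a normal variable plus the independent variable $(\varepsilon_{31}-\varepsilon_{32}-\varepsilon_{21}+\varepsilon_{22})/\sqrt2$. By Cramér's decomposition theorem, this limit is not normal.

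(b) This construction is in the spirit of Davydov (1973), and it also works with $f_t=(-1)^t$ for $t\le n$. Cut time into blocks by a stationary renewal process with $P(L\ge l)=l^{-3}$ for $l=1,2,\dots$. On a block of length $L$, put $\varepsilon_{1t}=L^{1/3}u_t$ and $\varepsilon_{2t}=s\varepsilon_{1t}$. Here $s$ is drawn once per block, and the variables $s$, $u_t$ and $\varepsilon_{3t}$ are independent signs.

The errors are uncorrelated, and they have fifth moments because $EL^{8/3}<\infty$. For every $a<2$, two independent copies of the renewal process have a simultaneous renewal after a time with finite $a$th moment (Lindvall, 1979). Hence $\alpha(k)=O(k^{-a})$ and $\sum_k\alpha(k)^{3/5}<\infty$, which is the printed Condition C.3. The ergodic theorem gives $S\to_pG$, and
$$
S_{12}-S_{13}=\frac1n\sum_{t\le n}\varepsilon_{1t}\varepsilon_{2t}+O_p(n^{-1/2}).
$$
A complete block contributes $sL^{5/3}$ to the sum. With probability bounded away from zero, some complete block has $L\ge n^{1/3}$. Given such a block, its sign makes the absolute sum at least $n^{5/9}$ with probability at least $1/2$. Therefore $n^{1/2}(S_{12}-S_{13})$ is not tight.
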